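# A RANDOMIZED LIMITED-STORAGE QUASI-NEWTON METHOD OF LOCAL ORDER GREATER THAN ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We apply Nazareth's principle of least violation of earlier quasi-Newton relations to $n$ nonlinear equations, confining the updates to a fixed subspace whose dimension $p$ divides $n$. The resulting method stores $O(p)$ vectors and uses one function value per step. Each step carries a random perturbation, which after a finite start-up has the size of a bound on the truncation error.

Consider any zero at which the Jacobian is nonsingular and locally Lipschitz. For almost every subspace and diagonal base matrix, and with probability tending to one as the starting point approaches the zero, the iterates converge Q-superlinearly. Their order is exactly the root $\tau>1$ of

$$\tau^{\,n+n/p}=2+\tau^{-1}+\dots+\tau^{-p}.$$

For $C^3$ systems with generic second derivatives, only the first $n+n/p+p+1$ iterates need be perturbed.

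## 1. Introduction

We are concerned with finding a zero $x^*$ of a mapping $g:R^n\to R^n$ from values of $g$ alone. Unconstrained minimization is the case in which $g$ is a gradient. A quasi-Newton method takes the step $-Hg$, where $H$ stands in for the inverse Jacobian. Given a step $\delta x$ and the change $\delta g$ that it produces, the rank-one updates of Broyden, 1965, are

$$H_+=H+(\delta x-H\delta g)v^T,\qquad v^T\delta g=1. \tag{1.1}$$

All of them satisfy the quasi-Newton relation $H_+\delta g=\delta x$.

An update is usually chosen to make the change in the matrix small. Nazareth, 1983, proposed instead to minimize the violation of the relation belonging to the preceding step. He showed that, with exact line searches and a natural norm, this selects BFGS from the symmetric Broyden class, and he suggested trying the principle on nonlinear equations. Mifflin & Nazareth, 1994, developed the symmetric case.

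With a full matrix, the value of retaining relations is known at the two extremes. Broyden's method retains one, and converges $2n$-step quadratically, see Gay, 1979. The sequential secant method of Wolfe, 1959, retains $n$. Its R-order is at least the positive root of $\tau^{n+1}=\tau^n+1$, provided the steps stay uniformly linearly independent, see Ortega & Rheinboldt, 1970. Griewank, Schlenkrich & Walther, 2008, and Kumada, Marumo & Takeda, 2027, obtain comparable orders without that proviso, using a full matrix and derivatives of $g$. For methods that keep only a few vectors, such as that of Anderson, 1965, with fixed depth, the general theory gives linear convergence, see Toth & Kelley, 2015.

Here we show that a full matrix is not needed for an order above one. We restrict $v$ in (1.1) to a fixed subspace of dimension $p$ and let Nazareth's principle choose it. Under the conditions listed in the abstract, a randomly perturbed form of this method satisfies

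$$\lim_{k\to\infty}\frac{\log\|x_{k+1}-x^*\|}{\log\|x_k-x^*\|}=\tau,$$

where

$$\tau^N=2+\tau^{-1}+\dots+\tau^{-p},\qquad N=n+n/p. \tag{1.2}$$

This is Theorem 3.4. Linear independence of the steps is not assumed, and the base matrix need not approximate the inverse Jacobian. Theorem 3.5 removes all but finitely many perturbations for generic $C^3$ systems. We know of no earlier proof of one-step superlinear convergence on general systems for a method that uses one value of $g$ per step and a number of vectors independent of $n$.

The unperturbed recurrence is not new. On linear systems it is the IDR($s$) recurrence of Sonneveld & van Gijzen, 2008, with $s=p$ and a constant parameter. The case $p=1$ goes back to Wesseling & Sonneveld, 1980, and itself grew out of a secant method. The recurrence is also Anderson's method with fixed test vectors, a device familiar in vector extrapolation, see Brezinski, Redivo-Zaglia & Saad, 2018. Our contribution is the start-up, the perturbation and the nonlinear convergence theory.

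## 2. Variational Principle with Limited Storage

Write $g_k=g(x_k)$, $\delta x_k=x_{k+1}-x_k$ and $\delta g_k=g_{k+1}-g_k$. We begin with what $p$ retained relations achieve on a linear problem. The following theorem contains the bound $2n$ of Gay, 1979, and the bound $n+1$ of Gay & Schnabel, 1978. Its count, and its use of shrinking subspaces, are those of IDR($s$), but the vectors $v_k$ need not lie in a fixed subspace.

**Theorem 2.1:** Let $g$ be affine with Jacobian $J$, let $1\le p\le n$, and let $\delta x_k=-H_kg_k$. Suppose that, until a zero is found, $H_{k+1}$ is given by (1.1) with a vector $v_k$ orthogonal to $\delta g_i$ for $\max(0,k-p+1)\le i<k$. Then $g_k=0$ for some $k\le n+\lceil n/p\rceil$.

**Proof:** Put $E_k=I-JH_k$. Then

$$g_{k+1}=E_kg_k,\qquad E_{k+1}=E_k(I-\delta g_kv_k^T).$$

The conditions on the $v_k$ imply that any $p$ consecutive vectors $\delta g_i$ are independent, and that $E_k$ annihilates those with $k-p\le i<k$.

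Suppose a subspace $G$ contains $g_k$ and $E_kG\subset G$. By induction, $g_i,\delta g_i\in G$ and $E_{i+1}G\subset E_iG\subset G$ for all $i\ge k$. Let $d=\min(p,\dim G)$ and $G'=E_{k+d}G$. Then $\dim G'\le\dim G-d$, and $G'$ contains $g_{k+d+1}$ and is invariant under $E_{k+d+1}$.

So $d+1$ steps remove at least $d$ dimensions. Starting from $G=R^n$, we reach the zero subspace in at most $\lceil n/p\rceil$ such rounds, and hence in at most $n+\lceil n/p\rceil$ steps. □

Now fix a diagonal matrix $D$ and an $n\times p$ matrix $V$. If $H=D+UV^T$ and $v$ lies in the range of $V$, then $H_+$ has the same form, so the storage does not grow. Among these updates of $H_k$ we seek one that solves

$$\min_{H_+}\ \sum_{i=1}^{p-1}\|H_+\delta g_{k-i}-\delta x_{k-i}\|_W, \tag{2.1}$$

where $\|\cdot\|_W$ is a vector norm. For $p=2$ this is Nazareth's criterion.

**Theorem 2.2:** Let $S$ and $Y$ have columns $\delta x_i$ and $\delta g_i$, $k-p<i\le k$, and let $V^TY$ be nonsingular. Suppose $H_k=D+UV^T$ satisfies $H_k\delta g_i=\delta x_i$ for $k-p<i<k$. Then, for every norm, the unique solution of (2.1) is

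$$H_{k+1}=D+(S-DY)(V^TY)^{-1}V^T. \tag{2.2}$$

**Proof:** There is a $v$ in the range of $V$ with $v^TY=(0,\dots,0,1)$, and it makes the sum zero. Every solution $D+U_+V^T$ therefore maps $Y$ to $S$, and this determines $U_+$. □

Using (2.2) for $H_k$, we obtain

$$x_k-H_kg_k=\sum_{i=0}^pc_{k,i}(x_{k-i}-Dg_{k-i}),$$

where the coefficients are the unique solution of

$$\sum_{i=0}^pc_{k,i}=1,\qquad \sum_{i=0}^pc_{k,i}V^Tg_{k-i}=0. \tag{2.3}$$

If a factorization of this small system is updated, a step costs $O(pn)$ operations and storage.

From now on $n=mp$, $q=p+1$ and $N=mq$. Let $\tau\in(1,2)$ be the root of (1.2), and define

$$a_k=\max(1,\tau^{k-N+1}),\quad \rho_k=a_{k+1}-a_k,\quad d_k=\sum_{l=0}^{m-1}\rho_{k+lq},\quad \gamma_k=\min(1,d_k).$$

Thus $\rho_k=0$ for $k<N-1$, and $\rho_k=(\tau-1)\tau^{k-N+1}$ otherwise.

Equation (1.2) is equivalent to $(\tau-1)\sum_{l=0}^{m-1}\tau^{lq}=\tau^{-p}$. For $k\ge p$ it follows that $\tau-1\le d_k\le\tau^{k-p-N+1}$, with equality on the right when $k\ge N-1$. Hence

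$$\gamma_ka_{k-p}=d_k\le\tau^{-p}a_k,\qquad \gamma_k=1\ \text{ for }k\ge N+p-1. \tag{2.4}$$

**The method.** Given $\hat x\ne x^*$, put $\varepsilon=\|g(\hat x)\|$. Let $\xi_0,\xi_1,\dots$ be independent and uniformly distributed in the Euclidean unit ball. Set $x_i=\hat x+\varepsilon\xi_i$ for $0\le i\le p$. For $k\ge p$, with $H_k$ given by (2.2), set

$$x_{k+1}=x_k-H_kg_k+\sigma_k\xi_{k+1},\qquad \sigma_k=\sum_{i=0}^p|c_{k,i}|\,\|g_{k-i}\|^{1+\gamma_k}. \tag{2.5}$$

No constants of the problem are used. Once $\gamma_k=1$, the number $\sigma_k$ is, up to a constant factor, the usual bound on the error of linear interpolation.

## 3. Order of Convergence

Assume that $g(x^*)=0$, that $g'$ is Lipschitz near $x^*$, and that $J=g'(x^*)$ is nonsingular. Put

$$R(x)=g(x)-J(x-x^*),\qquad M=I-JD,\qquad e_k=\|g_k\|.$$

The letters $C$ and $\eta$ denote positive constants that may change from line to line. They never depend on $k$, $\hat x$ or the $\xi_i$.

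We work in a neighbourhood of $x^*$ on which $g$ is a diffeomorphism, $\|g\|\le1$, $\|g(x)\|$ is comparable with $\|x-x^*\|$, and $\|R\|\le C\|g\|^2$. The iteration stops if it leaves this neighbourhood or if (2.3) is singular. The condition on $D$ and $V$ is

$$\det[V,\ M^TV,\ \dots,\ (M^T)^{m-1}V]\ne0. \tag{3.1}$$

The coordinates in the next lemma are the observer form of linear control theory.

**Lemma 3.1:** (i) For every nonsingular $J$, (3.1) holds for almost every pair $(D,V)$.

(ii) Under (3.1), there are linear coordinates $z^1(r),\dots,z^m(r)\in R^p$ of $r\in R^n$ such that $z^1(r)=V^Tr$ and, whenever $z^1(r)=0$,

$$z^j(Mr)=z^{j+1}(r)\quad(j<m),\qquad z^m(Mr)=0.$$

**Proof:** (i) The determinant is a polynomial in $(D,V)$, so one complex point where it is nonzero suffices. Choi, Huang, Li & Sze, 2012, prove that for every invertible complex $J$ there is a diagonal $D$ such that $JD$ has distinct eigenvalues. Then $M^T$ has a cyclic vector $v$. Take the columns of $V$ to be $(M^T)^{im}v$, $0\le i<p$.

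(ii) By (3.1), there is an $n\times p$ matrix $B$ with $V^TM^iB=0$ for $0\le i<m-1$ and $V^TM^{m-1}B=I$. Multiplying $[M^{m-1}B,\dots,B]$ on the left by the transpose of the matrix in (3.1) gives a block triangular matrix with unit diagonal. So each $r$ is uniquely $\sum_jM^{m-j}Bz^j$, and these coordinates have the stated properties. □

We call $z^j_k=z^j(g_k)$ the *blocks* of $g_k$. From (2.5),

$$g_{k+1}=M\sum_ic_{k,i}g_{k-i}+w_{k+1},$$

where

$$w_{k+1}=\sigma_kJ\xi_{k+1}-\sum_ic_{k,i}R(x_{k-i})+R(x_{k+1}).$$

By (2.3) and Lemma 3.1,

$$z^j_{k+1}=\sum_{i=0}^pc_{k,i}z^{j+1}_{k-i}+z^j(w_{k+1})\quad(j<m),\qquad z^m_{k+1}=z^m(w_{k+1}). \tag{3.2}$$

We shall show that after the start the term $i=p$ dominates. A block then moves up one place every $q$ steps, almost without changing direction. Accordingly we call $k+(j-1)q$ the *arrival index* of $z^j_k$.

The start is governed by the linear problem. Put $\Lambda=\log(1/\varepsilon)$ and $r_i=g(\hat x)/\varepsilon+J\xi_i$ for $0\le i\le p$. For $p\le k\le N-2$ let

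$$r_{k+1}=M\sum_i\bar c_{k,i}r_{k-i},$$

where the $\bar c_{k,i}$ solve (2.3) with $r$ in place of $g$. Put $y_k=V^Tr_k$ for $k<N$. We call the start *good* if $\|r_k\|\le\Lambda$ for $k<N$ and the following determinants have modulus at least $1/\Lambda$:

- that of the system (2.3) for $r$, for $p\le k<N$;
- $\det[y_k,\dots,y_{k-p+1}]$, for $p-1\le k<N$.

**Lemma 3.2:** Under (3.1), the probability of a good start tends to one as $\hat x\to x^*$.

**Proof:** The density and support of $(r_0,\dots,r_p)$ are bounded uniformly in $\hat x$. All the quantities above are rational functions of this vector. It therefore suffices to find one value at which they are defined and the determinants are nonzero.

Prescribe $z^1(r_k)=(k+1,(k+1)^2,\dots,(k+1)^p)^T$ for $k<N$. The determinants are then nonzero by Vandermonde's formula. The coefficients $\bar c_{k,i}$ are determined, and $\bar c_{k,p}\ne0$.

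For $j=1,\dots,m-1$ in turn, set $z^{j+1}(r_k)=0$ for $k\ge(m-j)q$, and solve

$$z^j(r_{k+1})=\sum_i\bar c_{k,i}z^{j+1}(r_{k-i})$$

for $z^{j+1}(r_{k-p})$, taking $k$ from $(m-j+1)q-2$ down to $p$. For larger $k\le N-2$ both sides vanish. Since also $z^m(r_k)=0$ for $q\le k<N$, these vectors obey the recurrence. □

We continue the sequence $y_k$ by setting, whenever (2.3) is nonsingular and $\sigma_k>0$,

$$y_{k+N-p}=z^m\Big(J\xi_{k+1}-\sigma_k^{-1}\sum_ic_{k,i}R(x_{k-i})\Big),\qquad k\ge p. \tag{3.3}$$

Since $\tau^N>2$, we can fix $\mu$ with $2^{1/N}<\mu<\tau$. Let $\lambda$ be either $\log\Lambda$ or $\Lambda^{1/4}$, and put $L_k=\exp(\lambda\mu^k)$. In a statement about index $k$ we use the following conventions.

- $A\lesssim A'$ means $A\le L_k^CA'$, and $A\approx A'$ means that this holds both ways.
- A quantity is *negligible*, written $o_k$, if its norm is at most $\varepsilon^{\eta\tau^k}$.
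- $A$ has *exponent* $\alpha$ if $\big|\log\|A\|-\alpha\log\varepsilon\big|\le C\lambda^2\tau^k$. It has *exponent at least* $\alpha$ if the corresponding upper bound on $\|A\|$ holds.

Bounded shifts of $k$ change only the constants. For small $\varepsilon$ we have $\lambda^2\le\Lambda^{1/2}$. So, uniformly in $k$, factors $L_k^C$ preserve both exponents and negligibility, and an excess of $\eta\tau^k$ in exponent makes a ratio negligible. Finally put

$$\Delta_k=\log e_k-a_k\log\varepsilon,\qquad u_k=z_k^1/e_k,\qquad \alpha^j_k=a_k+\sum_{l=1}^{j-1}\rho_{k-1+lq}.$$

The next lemma is deterministic. In it the $\xi_i$ may be any vectors in the unit ball.

**Lemma 3.3:** Assume (3.1), let $\varepsilon$ be small enough, and let the start be good. Let $K\ge N-1$ be arbitrary, and suppose that

$$|\det[y_k,\dots,y_{k-p+1}]|\ge L_k^{-2p} \tag{3.4}$$

whenever $N\le k\le K$ and $y_k$ is defined. Then $x_0,\dots,x_{K+1}$ are defined, and the following hold with constants independent of $K$.

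(a) For $k\le K$ we have $|\Delta_k|\le\lambda^2\tau^k$ and, if $k\ge p-1$, $|\det[u_k,\dots,u_{k-p+1}]|\ge L_k^{-4p}$.

(b) For $p\le k\le K$,

$$|c_{k,i}|e_{k-i}\lesssim e_k,\quad |c_{k,p}|e_{k-p}\approx e_k,\quad \sigma_k\approx e_ke_{k-p}^{\gamma_k},\quad \|w_{k+1}\|\le C\sigma_k.$$

(c) For $k\le K+1$, the block $z^j_k$ has exponent at least $\alpha_k^j$. If its arrival index is at least $N$, then

$$z^j_k=\pi^j_k\,(y_{k+(j-1)q}+o_k), \tag{3.5}$$

where the scalar $\pi^j_k$ has exponent $\alpha^j_k$ and $\|y_{k+(j-1)q}\|\le C$.

(d) For $N\le k\le K$,

$$\prod_{l=0}^{m-1}\frac{e_{k-lq}}{e_{k-lq-1}}\approx e_{k-N}^{\gamma_{k-N+p}}.$$

**Proof:** We use induction on $K$. Only (a), which contains no unspecified constants, is carried from one stage to the next. The other statements are derived from it afresh, so their constants do not grow.

(i) *The start.* We claim that $g_k/\varepsilon=r_k+o_k$ for $k<N$. This is clear for $k\le p$. Suppose it holds up to $k$, where $p\le k<N$. The scaled system (2.3) then differs negligibly from the system for $r$, whose inverse has norm $\lesssim1$. So $c_{k,i}=\bar c_{k,i}+o_k$, $\|x_{k+1}-x^*\|\lesssim\varepsilon$ and $\|w_{k+1}\|\lesssim\varepsilon^{1+\gamma_k}$. As $\gamma_k\ge\tau-1$, the claim follows in finitely many steps.

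A good start has $\Lambda^{-C}\le\|y_k\|\le C\Lambda$ for $k<N$. For these $k$ we therefore have $|\Delta_k|\le C\lambda$ and

$$u_k=\omega_k(y_k+o_k),\qquad |\omega_k|\ge1/(2\Lambda). \tag{3.6}$$

Whenever (3.6) holds for $p$ consecutive indices and their $y$'s satisfy (3.4), the determinant in (a) has modulus at least $(2\Lambda)^{-p}L_k^{-2p}/2\ge L_k^{-4p}$. This proves (a) for $K=N-1$.

(ii) *(a) implies (b).* For $k<N$, the bounds on the coefficients follow from (i) and Cramer's rule. For $k\ge N$, write $u_k=-\sum_{i=1}^pb_iu_{k-i}$. By (a) and Cramer's rule, $|b_i|\lesssim1$ and $|b_p|\approx1$. Also $e_k/e_{k-i}$ is negligible for $1\le i\le p$. Hence (2.3) has the unique solution

$$c_{k,0}=\Big(1+\sum_{i=1}^p\frac{b_ie_k}{e_{k-i}}\Big)^{-1}=1+o_k,\qquad c_{k,i}=c_{k,0}\frac{b_ie_k}{e_{k-i}}\quad(i\ge1). \tag{3.7}$$

In both cases $e_{k-i}\lesssim e_{k-p}$, which gives the estimate for $\sigma_k$. By (2.4), $\sigma_k$ has exponent $a_k+d_k$.

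Next, $\|x_{k+1}-x^*\|\lesssim e_k$, so $x_{k+1}$ lies in our neighbourhood and $\|R(x_{k+1})\|\lesssim e_k^2$. Since $d_k\le\tau^{-p}a_k$, this gives $R(x_{k+1})=\sigma_ko_k$. The definition of $\sigma_k$ gives $\|\sum_ic_{k,i}R(x_{k-i})\|\le C\sigma_k$. Thus $\|w_{k+1}\|\le C\sigma_k$ and $\|y_{k+N-p}\|\le C$.

(iii) *Proof of (c).* If the arrival index of $z^j_k$ is less than $N$, then $k<N$ and $\alpha^j_k=1$, so (i) applies. For the other blocks we use downward induction on $j$.

For $j=m$, (ii) gives (3.5) with $\pi^m_{k+1}=\sigma_k$, whose exponent is $a_k+d_k=\alpha^m_{k+1}$.

Let $j<m$, and let $z^j_{k+1}$ have arrival index at least $N$. Then $k'=k+(j-1)q\ge N-1$. The $i$th term of the sum in (3.2) has exponent at least

$$a_k-a_{k-i}+\alpha^{j+1}_{k-i}=a_k+\sum_{l=0}^{j-1}\rho_{k+p-i+lq}.$$

For $i=p$ this equals $\alpha^j_{k+1}$. For $i<p$ it is larger by at least $\rho_{k'+1}-\rho_{k'}\ge\eta\tau^k$, because the sequence $\rho_k$ is nondecreasing. The term $z^j(w_{k+1})$ has exponent at least $a_k+d_k$, which is larger by at least $\rho_{k+jq}\ge\eta\tau^k$.

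Since $z^{j+1}_{k-p}$ has the same arrival index as $z^j_{k+1}$, we obtain (3.5) with

$$\pi^j_{k+1}=c_{k,p}\,\pi^{j+1}_{k-p}. \tag{3.8}$$

(iv) *Passing to $K+1$.* Suppose (3.4) also holds at $K+1$, and let $N\le k\le K+1$. Then $\|y_k\|\approx1$. For $j\ge2$ we have $\alpha^j_k-a_k\ge\eta\tau^k$, so $z^j_k=\pi^1_ko_k$. Hence $e_k\approx|\pi^1_k|$ and $e_k\le C|\pi^1_k|$. This gives (3.6), and with it the determinant bound in (a).

By (3.8),

$$\pi^1_k=\sigma_{k-N+p}\prod_{l=0}^{m-2}c_{k-1-lq,\,p}.$$

Substituting (b) gives (d). By (2.4), the numbers $\varepsilon^{a_k}$ satisfy (d) with equality, and therefore

$$\sum_{l=0}^{m-1}(\Delta_{k-lq}-\Delta_{k-lq-1})=\gamma_{k-N+p}\Delta_{k-N}+O(\lambda\mu^k). \tag{3.9}$$

For $k<N+p$, this and (i) give $|\Delta_k|\le C\lambda$. For $k\ge N+p$, add the relations (3.9) for $k,k-1,\dots,k-p$. The left sides telescope to $\Delta_k-\Delta_{k-N}$, so

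$$|\Delta_k|\le2|\Delta_{k-N}|+\sum_{i=1}^p|\Delta_{k-N-i}|+C\lambda\mu^k.$$

By (1.2), the running maximum of $|\Delta_k|\tau^{-k}$ grows by at most $C\lambda(\mu/\tau)^k$ at index $k$. These increments are summable. Thus $|\Delta_k|\le C\lambda\tau^k\le\lambda^2\tau^k$ for small $\varepsilon$, which completes (a). □

**Theorem 3.4:** Let $g(x^*)=0$, with $g'$ Lipschitz near $x^*$ and nonsingular at $x^*$. Let $p$ divide $n$, and let $(D,V)$ satisfy (3.1), as almost every pair does. Then, with probability tending to one as $\hat x\to x^*$, the iteration (2.5) is defined for all $k$ and

$$\|x_k-x^*\|=\exp\big(-(\kappa+o(1))\tau^k\big)\qquad(k\to\infty) \tag{3.10}$$

for some $\kappa>0$ depending on the run. In particular the convergence is Q-superlinear, with order exactly $\tau$.

**Proof:** Take $\lambda=\log\Lambda$. Given $\xi_0,\dots,\xi_k$, the vector (3.3) is a fixed translate of $z^m(J\xi_{k+1})$, and all earlier $y$'s are fixed. The map $z^m\circ J$ is onto $R^p$. So the component of (3.3) along any unit vector has conditional density at most $C$.

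Consequently, for $k\ge N$, the probability that $y_k$ is defined and lies within $1/L_k$ of the span of its $p-1$ predecessors is at most $C/L_k$. The sum of these bounds tends to zero with $\varepsilon$. By Lemma 3.2, we may assume that the start is good and that none of these events occurs.

Any $p$ or fewer consecutive vectors among $y_0,\dots,y_{N-1}$ span a volume of at least $(C\Lambda)^{-p}$. Writing a determinant as a product of successive distances, we find that the left side of (3.4) is at least $(C\Lambda)^{-p}L_k^{-p}$. This is at least $L_k^{-2p}$, because $L_k\ge\Lambda^2$ for $k\ge N$. Lemma 3.3 thus applies for every $K$.

Put $\beta_k=\log(1/e_k)$. Multiplying $q$ consecutive relations (d) gives, for large $k$,

$$\beta_k=2\beta_{k-N}+\beta_{k-N-1}+\dots+\beta_{k-N-p}+O(\mu^k).$$

The characteristic equation is $1=2\zeta^{-N}+\zeta^{-N-1}+\dots+\zeta^{-N-p}$, and $\tau$ is a simple root. By the triangle inequality, a root with $|\zeta|\ge\tau$ must have $|\zeta|=\tau$ with both $\zeta^N$ and $\zeta^{N+1}$ positive, so it equals $\tau$. Since also $\mu<\tau$, the sequence $\beta_k\tau^{-k}$ converges. By (a), its limit is at least $\Lambda\tau^{1-N}-\lambda^2>0$. □

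For most smooth systems, the curvature of $g$ can take over from the perturbations. Put $T=J^{-1}M^{m-1}B$, with $B$ as in the proof of Lemma 3.1, and define a quadratic map of $R^p$ by

$$Q(u)=\tfrac12z^m\big(g''(x^*)[Tu,Tu]\big).$$

**Theorem 3.5:** In addition to the assumptions of Theorem 3.4, let $g$ be $C^3$ near $x^*$, and suppose that

$$Q(u)\ne0\ \text{ for }\|u\|=1,\qquad \int_{\|u\|=1}|\det Q'(u)|^{-s}\,du<\infty\ \text{ for }0<s<1. \tag{3.11}$$

Then the conclusion of Theorem 3.4 remains true when $\xi_k$ is replaced by $0$ for all $k>N+p$. For fixed $J,D,V$, condition (3.11) holds for almost every symmetric bilinear map $g''(x^*)$.

**Proof:** (i) *Genericity.* The linear map $g''(x^*)\mapsto Q$ is onto the quadratic maps of $R^p$. The first condition in (3.11) holds when the resultant of $Q$ is nonzero.

The modulus of the determinant of a standard Gaussian matrix is a product of independent chi variables, so it has finite moments of order $-s$ for $s<1$. If $Q$ is Gaussian, then $Q'(u)$ is a nondegenerate Gaussian matrix, uniformly over unit vectors $u$. Fubini's theorem, applied for rational $s$, gives the second condition almost everywhere.

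(ii) *The events.* Put $k_0=N+p$. The state $X_k=(g_{k-p},\dots,g_k)$ consists of $N$ blocks, with arrival indices $k-p,\dots,k+N-q$. Let $\nu$ be the product over these blocks of the measures $dz/\|z\|^p$. This measure is uniform in the directions of the blocks and in the logarithms of their lengths.

Let $\Omega_{k_0-1}$ be the event that the start is good and that (3.4) holds, with $\lambda=\log\Lambda$, for $N\le k<2N$. It involves only $\xi_0,\dots,\xi_{k_0}$, and its probability tends to one by the preceding proof.

From now on $\lambda=\Lambda^{1/4}$, except in (iii). Call $X_k$ *admissible* if its blocks are nonzero and their unit directions $\hat z$ satisfy

$$|\det[\hat z^m_k,\dots,\hat z^m_{k-p+1}]|\ge1/L_k,\qquad \prod_{\text{blocks}}|\det Q'(\hat z)|\ge1/L_k.$$

For $k\ge k_0$, let $\Omega_k$ be the part of $\Omega_{k-1}$ on which $X_k$ is admissible.

Whenever Lemma 3.3 applies with $K=k\ge k_0$, the term $i=p$ dominates in $\sigma_k$, and the first block dominates in $g_{k-p}$. Taylor's formula in (3.3) then gives

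$$y_{k+N-p}=\pm Q(u_{k-p})+o_k,\qquad\text{so that}\qquad \|y_{k+N-p}\|\ge\eta. \tag{3.12}$$

The earlier $y$'s have norm at least $\Lambda^{-C}$. By (3.5), admissibility of $X_k$ therefore implies (3.4) at index $k+N-q$. By induction, Lemma 3.3 applies on $\Omega_k$ with $K=k$. On the intersection of all the $\Omega_k$ we get (3.10) as before. It remains to show that this intersection has probability tending to one.

Let $\Gamma_k$ be the least constant such that the law of $X_k$, restricted to $\Omega_{k-1}$, is at most $\Gamma_k\nu$. On $\Omega_{k-1}$, the logarithms of the lengths of the blocks of $X_k$ are $O(\Lambda\tau^k)$. The determinant of $p$ independent uniform unit vectors has finite moments of order $-s$, by the Gaussian fact in (i). So Markov's inequality and (3.11) give, for each fixed $s<1$,

$$\Pr(\Omega_{k-1}\setminus\Omega_k)\le C\,\Gamma_k(\Lambda\tau^k)^NL_k^{-s}. \tag{3.13}$$

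(iii) *The bound on $\Gamma_{k_0}$.* Apply Lemma 3.3 on $\Omega_{k_0-1}$ with $\lambda=\log\Lambda$, and let $\Theta$ denote any factor $\exp(C\log^2\Lambda)$. The restricted joint Lebesgue density of $g_0,\dots,g_{k_0}$ is at most

$$\Theta\,\varepsilon^{-nq}\prod_{k=p}^{k_0-1}\varepsilon^{-n(a_k+d_k)}.$$

We integrate out $g_{k-p}$ for $k=p,\dots,k_0-1$ in turn. Its first block lies in a ball of radius $\Theta\varepsilon^{a_{k-p}}$. Given this block and the later residuals, the $c_{k,i}$ are determined. By (3.2), each remaining block then lies in a ball of radius $\Theta\varepsilon^{a_{k-p}+d_k}$. So the Lebesgue density of $X_{k_0}$ is at most $\Theta\varepsilon^{-p\Sigma}$, where

$$\Sigma=N+\sum_{k=p}^{k_0-1}\big(m(a_k-a_{k-p})+d_k\big).$$

The sum of the numbers $\alpha$ over the blocks of $X_k$ equals $N$ at $k=p$, and increases by $m(a_k-a_{k-p})+d_k$ at step $k$. It therefore equals $\Sigma$ at $k_0$. Multiplying the density by $\prod\|z\|^p$ gives $\Gamma_{k_0}\le\Theta$.

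(iv) *One unperturbed step.* Let $k\ge k_0$, and take a state occurring in $\Omega_k$. Hold $g_{k-p+1},\dots,g_k$ fixed, and regard the blocks of $g_{k+1}$ as a function $\Psi$ of the blocks $z=(z^1,\dots,z^m)$ of $g_{k-p}$. By Cramer's rule, $c_{k,p}/c_{k,0}=1/h(z^1)$ for a linear form $h$ depending only on the fixed residuals. We compare $\Psi$ with

$$\Psi_0(z)=\big(z^2,\dots,z^m,-Q(z^1)\big)/h(z^1).$$

Measure $z^j$ in units of its length $t_j$ at the given state. Measure the $j$th output block in units of $|c_{k,p}|t_{j+1}$, also evaluated at that state, where $t_{m+1}=t_1^2$. These output units are $\approx|\pi^j_{k+1}|$.

On a ball of radius $L_k^{-C}$ about the given state, $h$ changes by a factor of at most two. So the upper bounds on the coefficients in (3.7) persist there, and hold for their first derivatives as well. In particular $c_{k,0}-1$ and its derivative are negligible. By (3.2), the difference $\Psi-\Psi_0$ is made up of:

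- the terms with $i<p$;
- the effect of the factor $c_{k,0}$ on the term $i=p$;
- the terms $z^j(w_{k+1})$ for $j<m$, and $z^m(R(x_{k+1}))$;
- the term $-c_{k,p}\big(z^m(R(x_{k-p}))-Q(z^1)\big)$.

Each is negligible in these units, by the estimates that gave (3.5) and (3.12). Their first derivatives obey the same bounds. Indeed $R'(x)=O(\|x-x^*\|)$, the cubic Taylor remainder has derivative $O(\|x-x^*\|^2)$, the ratios $t_j/t_1$ are negligible for $j\ge2$, and the derivative of $x_{k+1}$ with respect to the scaled variables has norm $\lesssim e_k$.

The first and second derivatives of $\Psi_0$ have norm $\lesssim1$ on the ball. Euler's identity $Q'(u)u=2Q(u)$ and the rank-one determinant formula give

$$\det(Q/h)'=\tfrac12h^{-p}\det Q'.$$

At the given state, the scaled Jacobian determinants of both maps therefore have modulus $(\tfrac12+o_k)|\det Q'(\hat z^1_{k-p})|$. By admissibility this is at least $\eta/L_k$. Two conclusions follow.

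First, the scaled output blocks have bounded length. So the step $X_k\mapsto X_{k+1}$ has Jacobian at least $\eta|\det Q'(\hat z^1_{k-p})|$ with respect to $\nu$.

Second, the step is at most $2^p$-to-one on the states occurring in $\Omega_k$. By the inverse function theorem with the bounds above, $\Psi$ is injective on a ball of radius $L_k^{-C}$, and $\Psi_0(z)=g_{k+1}$ has a nonsingular solution at negligible distance from the centre. Distinct preimages thus give distinct solutions. Such a solution is determined by $z^1$, which is a nonsingular zero of $Q(z^1)+h(z^1)z^m_{k+1}$. By Bézout's theorem there are at most $2^p$ of these.

(v) *Summation.* Compose $i\le N$ steps starting from $X_k$, on the event $\Omega_{k+i-1}$. By (3.5), the directions $\hat z^1_{k-p},\dots,\hat z^1_{k-p+i-1}$ agree, up to signs and negligible errors, with those of $i$ different blocks of $X_k$. Since $X_k$ is admissible and $\det Q'$ is bounded on the sphere, the composite Jacobian is at least $\eta/L_k$. The change of variables formula gives

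$$\Gamma_{k+i}\le CL_k\Gamma_k,\qquad 1\le i\le N.$$

For $k>k_0$, write $k=k_0+i+rN$ with $1\le i\le N$. Then

$$\mu^{k_0}+\sum_{j=1}^r\mu^{k-jN}\le\mu^k\Big(\frac{\mu^{-rN}}{\mu}+\frac{1-\mu^{-rN}}{\mu^N-1}\Big)\le s_0\mu^k,$$

where $s_0=\max\big(1/\mu,\,1/(\mu^N-1)\big)$. We have $s_0<1$ because $\mu^N>2$. Hence $\Gamma_k\le\Theta C^kL_k^{s_0}$ for all $k\ge k_0$.

Choose $s\in(s_0,1)$ in (3.13). The sum of the probabilities there is at most

$$\exp(C\log^2\Lambda)\sum_{k\ge k_0}C^k\exp\big(-(s-s_0)\Lambda^{1/4}\mu^k\big),$$

which tends to zero as $\Lambda\to\infty$. □

## 4. Discussion

Equation (1.2) shows what the retained relations are worth. It implies

$$(p+2)^{1/(N+p)}<\tau<(p+2)^{1/N}.$$

For $p=1$, the order exceeds $3^{1/(2n+1)}$. This is already above the bound $2^{1/(2n)}$ that Gay's theorem gives for Broyden's method with a full matrix.

For $p=2$, which is Nazareth's case of one prior relation, the order exceeds $2^{1/(1+3n/4)}$. This is greater than the order $2^{1/(n+1)}$ per function value of the finite-difference Newton method, although only $O(n)$ numbers are stored. If $p$ grows like $n^\theta$ with $0<\theta<1$, then $\log\tau\sim\theta(\log n)/n$, which is the fraction $\theta$ of the value for the full secant method.

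For $p=n$, (1.2) reduces to $\tau^{n+1}=\tau^n+1$, and the unperturbed iteration is the sequential secant method. Theorem 3.5 then gives its classical order for generic systems and our random start, with no hypothesis of linear independence. Some genericity is needed here. If $n\ge2$ and one equation is affine, all unperturbed iterates satisfy that equation, and $Y$ becomes singular.

The proof explains why a correction of rank $p$ is enough. By Lemma 3.3, the directions of the residuals approach the fixed $p$-dimensional range of $M^{m-1}B$, so the inverse Jacobian is eventually needed only there. The exponents $\gamma_k$ are chosen so that the residual falls gradually and this alignment is preserved. We have not shown that the order $\tau$ is reached without such a start-up, nor that it is the best possible for the storage used.

If $p$ does not divide $n$, one may append fewer than $p$ variables, with equations setting them to zero, and apply Theorem 3.4 to the larger system. That theorem also covers minimization near a nondegenerate minimizer with Lipschitz hessian, although the matrices $H_k$ are not symmetric.

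The results are local and assume exact arithmetic. The constants depend on the conditioning of the matrix in (3.1), which may be poor when $n/p$ is large, and we make no claim about practical performance.
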